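\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\oT}{\overline{T}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A Sharp Threshold for the Uniform Stability of Particle Approximations of the Optimal Filter Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative of the optimal filter of a state-space model is usually approximated by backward particle methods, either in their $\mathcal{O}(N^2)$ form or in the subsampled form known as PaRIS. These methods are known to be stable in time when the transition density is bounded above and below. The known bounds are uninformative when that density is concentrated, as it is in high dimension or with small noise, and they do not tell us how many particles stability requires. In this paper we answer that question. We assume only that the hidden chain mixes in finitely many steps and that the likelihood and score are bounded. Let $e_N$ be the probability of attributing a particle to the wrong parent among $N$ stationary candidates. We show that the root mean square error at time $n$ has exact order $(\min\{n,1/e_N\}/N)^{1/2}$ for non-degenerate scores, in the whole range between $N^{-1/2}$ and one. Consequently the methods are consistent uniformly in time if and only if $Ne_N\to\infty$. This can hold when almost every row of the backward matrices has collapsed, and it can fail when the particle filter is accurate and the asymptotic variance is bounded. For high dimensional product chains the critical exponent of $N$ is the fixed point of Gallager's random coding exponent.

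\emph{Some key words}: State-Space Models, Sequential Monte Carlo, Filter derivative, Smoothing, Path degeneracy, Random coding exponent.
\end{abstract}

\section{Introduction}

A state-space model describes observations $\{Y_n\}_{n\ge0}$ through a hidden Markov chain $\{X_n\}_{n\geq0}$ with values in a space $\mathcal{X}$. The observations are independent given the chain, and
\begin{equation}
X_0\sim dx_0\,\pi_\theta(x_0),\qquad X_n|X_{n-1}\sim dx_n f_\theta(x_n|X_{n-1}),\qquad Y_n|X_n\sim dy_n\, g_\theta(y_n|X_n),
\end{equation}
where $dx$ and $dy$ are $\sigma$-finite measures and $\theta$ is a parameter. Write $\Q_{\theta,n}$ for the law of $X_{0:n}$ given $Y_{0:n-1}=y_{0:n-1}$. Its last marginal $\eta_{\theta,n}$ is the filter. Online likelihood maximization requires the filter derivative $\zeta_{\theta,n}=\nabla\eta_{\theta,n}$, and it requires the accuracy of this derivative to be maintained over an unbounded time horizon.

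The simplest particle estimate of $\zeta_{\theta,n}$ adds up the score along the ancestral line of each of $N$ particles. Its asymptotic variance can grow linearly in $n$. \citet{PDS11} instead average over all possible parents of each particle, weighted by a backward kernel, at cost $\mathcal{O}(N^2)$. \citet{DDS15} proved that the $\mathbb{L}_r$ error of this backward estimate is at most $C_rN^{-1/2}$ at all times, provided $f_\theta$ and $g_\theta$ are bounded above and below. Under similar assumptions \citet{TD21} showed that its bias is $\mathcal{O}(1/N)$ uniformly in time. \citet{OW20} showed that the asymptotic variance stays bounded if the average is taken over just two sampled parents, as in the PaRIS algorithm of \citet{OW17}. For additive functionals such as the score, see \citet{DDS10} and \citet{DLC13}, and \citet{Jas15} for asymptotic variances on non-compact spaces.

The constants in the finite sample bounds are powers of $\sup f_\theta/\inf f_\theta$. This ratio is exponential in the dimension for product chains and is infinite for many tracking models. The loss is not merely an artefact of the proofs. If the position of a particle reveals its parent, the backward kernel is a point mass and the backward estimate \emph{is} the path space estimate. So for given $f_\theta$ the method passes from unstable to stable behavior as $N$ increases, and the practical question is where.

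The aim of this paper is to locate that transition for an arbitrary transition density. It is governed by a single number $e_N$, the error probability of a random code with $N$ words sent through the channel $f_\theta$. In Section \ref{sec:stability} we prove matching upper and lower bounds of order $\min\{n,1/e_N\}/N$ on the mean square error at time $n$, and deduce that the error uniformly in time is of order
\[
\min\{1,\ 1/(Ne_N)\}.
\]
The results cover both the $\mathcal{O}(N^2)$ method and PaRIS, and their constants involve no bound on $f_\theta$. The backward weights therefore need not be well spread. What is necessary and sufficient is that the number of particles per generation whose parent is in doubt, which is $Ne_N$, be large.

Three earlier works are closest. \citet{DC23}, formalizing an observation of \citet{OW17}, prove a non-asymptotic stability bound for subsampled backward kernels whose rows are unlikely to be point masses; they assume two-sided bounds on $f_\theta$. \citet{MOA24} perform backward sampling only every $\Delta$ steps and bound the asymptotic variance by a multiple of $\Delta$. Our $1/e_N$ acts as such a gap, imposed by the model. \citet{FS17} show that the asymptotic variance of backward smoothers is exponential in the dimension when every coordinate of a product model is observed. The effect studied here is different: it occurs with bounded likelihoods and is not visible in the asymptotic variance. We know of no earlier matching bounds of the present kind, nor of a link between these algorithms and channel coding.

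Section \ref{sec:application} computes the threshold for a small noise model and for high dimensional chains. In both, stability needs at most about the square root of the number of particles that prevents the backward weights from collapsing. The proofs of the theorems and corollaries are collected in the Appendix.

\subsection{Notation and definitions}

The parameter and the observations are fixed and dropped from the notation. Arguing coordinate by coordinate, we take $\theta$ to be scalar. Set $g_k(x)=g(y_k|x)$, $F(x,dx')=dx'f(x'|x)$ and
\[
Q_k(x,dx')=g_{k-1}(x)F(x,dx'),\qquad Q_{k,n}=Q_{k+1}\cdots Q_n,\qquad Q_{n,n}=Id.
\]
For a function $\varphi$, $\Vert\varphi\Vert$ is the uniform norm and $\osc(\varphi)=\sup\varphi-\inf\varphi$. The measurable functions with $\osc(\varphi)\le1$ form the set $\mathrm{Osc}_1(\mathcal{X})$. The Dobrushin coefficient of a Markov kernel $P$ is $\beta(P)=\sup\{\osc(P\varphi):\osc(\varphi)\le1\}$. Expectations $\E$, probabilities $\Pb$ and $\mathbb{L}_r$ norms $\Vert\cdot\Vert_r$ never average over the observations. We write $x\wedge y$ for the minimum, use the convention $0/0=0$, and assume $N\geq2$.

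\section{Backward estimates of the filter derivative}

Let $t_0=\nabla\log\pi$, let $t_k(x,x')=\nabla\log(g_{k-1}(x)f(x'|x))$ for $k\ge1$, and put $T_n=t_0(X_0)+\sum_{k=1}^nt_k(X_{k-1},X_k)$. Differentiating under the integral sign expresses the filter derivative and the score $S_n=\nabla\log p(y_{0:n-1})$ as
\begin{equation}\label{eq:targets}
\zeta_n(\varphi)=\cov_{\Q_n}(T_n,\varphi(X_n)),\qquad S_n=\Q_n(T_n);
\end{equation}
see \citet[Section 2]{DDS15}. We take (\ref{eq:targets}) as a definition, so the results apply to any bounded functions $t_k$.

The algorithm has a parameter $K\in\{2,3,\dots,\infty\}$. The choice $K=\infty$ is the $\mathcal{O}(N^2)$ method, and finite $K$ is PaRIS.

\noindent\hrulefill
\begin{center}\textbf{Algorithm 1: Backward Particle Estimates}\end{center}

$\bullet$ \textsf{At time $0$, draw $X_0^1,\dots,X_0^N$ independently from $\pi$ and set $\oT_0^i=t_0(X_0^i)$.}

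$\bullet$ \textsf{At time $k\ge1$, put $\omega_{k-1}^j=g_{k-1}(X_{k-1}^j)/\sum_lg_{k-1}(X_{k-1}^l)$. Independently for each $i$, draw a parent $A_k^i$ from $\omega_{k-1}$, draw $X_k^i$ from $F(X_{k-1}^{A_k^i},\cdot)$, and define}
\[
B_k(i,j)=\frac{\omega_{k-1}^jf(X_k^i|X_{k-1}^j)}{\sum_l\omega_{k-1}^lf(X_k^i|X_{k-1}^l)}.
\]

$\bullet$ \textsf{Let $\oT_k^i$ be the average of $\oT_{k-1}^j+t_k(X_{k-1}^j,X_k^i)$ over $K$ fresh independent draws of $j$ from $B_k(i,\cdot)$. If $K=\infty$, use the exact mean under $B_k(i,\cdot)$.}

$\bullet$ \textsf{Return}
\[
S_k^N=\frac1N\sum_{i=1}^N\oT_k^i,\qquad \zeta_k^N(\varphi)=\frac1N\sum_{i=1}^N(\oT_k^i-S_k^N)\,\varphi(X_k^i).
\]
\noindent\hrulefill

The joint density of the positions and parents up to time $n$ is
\begin{equation}\label{eq:joint}
\prod_{i}\pi(x_0^i)\prod_{k=1}^n\prod_{i}\frac{g_{k-1}(x_{k-1}^{A_k^i})\,f(x_k^i|x_{k-1}^{A_k^i})}{\sum_lg_{k-1}(x_{k-1}^l)}.
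\end{equation}
This gives the known fact that, given all positions, the parents $A_k^i$ are independent with laws $B_k(i,\cdot)$. The backward matrix is thus the posterior distribution of the genealogy.

We measure the uncertainty in this posterior by an experiment that involves only the hidden chain. Let $\nu$ be the invariant law of $F$. Draw $\xi_1,\dots,\xi_N$ independently from $\nu$, draw $\xi'$ from $F(\xi_1,\cdot)$, and define the \emph{ambiguity}
\begin{equation}\label{eq:eN}
e_N=\E\left[1-\frac{f(\xi'|\xi_1)}{\sum_{j}f(\xi'|\xi_j)}\right]=(N-1)\,\E\int dx\,\frac{f(x|\xi_1)f(x|\xi_2)}{\sum_{j}f(x|\xi_j)}\in(0,1).
\end{equation}
In the language of information theory, $\xi_{1:N}$ is a random codebook, $f$ is the channel, and $e_N$ is the error probability of the decoder that samples from the posterior. The ambiguity can be estimated by simulation before any data are seen.

\section{Exact order of the particle error}\label{sec:stability}

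We work under the following mixing condition.

\textbf{(M)} The kernel $F$ has an invariant probability $\nu$, and there are an integer $m\ge1$ and numbers $\rho\ge2$, $\delta\ge1$, $c\ge1$ such that for all $x$ and $k$,
\[
\rho^{-1}\nu\le F^m(x,\cdot)\le\rho\,\nu,\qquad \delta^{-1}\le g_k\le\delta,\qquad |t_k|\le c.
\]

This is the usual multi-step condition for uniform stability of the particle filter itself \citep[Chapter 7]{DM04}. The setting of \citet{DDS15} has $m=1$. For $m\ge2$ the density $f$ may be unbounded and may vanish on most of $\mathcal{X}^2$.

A lower bound has to exclude trivial cases such as $t_k\equiv0$ or constant $\varphi$. Let $\sigma_j^2(x,x')$ be the variance of $\sum_{k=j+1}^{j+m}t_k(X_{k-1},X_k)$ for the chain with kernel $F$ conditioned on $X_j=x$ and $X_{j+m}=x'$.

\textbf{(D)} For some $\kappa\in(0,1]$, $\var_\nu(\varphi)\ge\kappa$ and $\int\nu(dx)F^m(x,dx')\sigma_j^2(x,x')\ge\kappa$ for all $j\ge0$.

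Both conditions persist when $m$ is increased, so a common $m$ is no restriction.

The applications require control of the constants. Put $\Lambda=2^m\rho c/\kappa$, with $\kappa=1$ when (D) is not assumed. \emph{In this section and in the Appendix, a constant means a number $\Lambda^a$, where $a\geq0$ depends only on $\delta$ and on the order $r$ of the moments considered.} In particular, constants do not depend on $n$, $N$, $K$ or any other feature of the model. Finally, define
\[
\tau_n=\min\{n+1,\ 1/e_N\}.
\]

\begin{theo}\label{theo:upper}
Assume (M). For every $r\ge1$ there is a constant $C$ such that, whenever $\tau_n\le N/C$ and $\varphi\in\mathrm{Osc}_1(\mathcal{X})$,
\begin{align}
\Vert\zeta_n^N(\varphi)-\zeta_n(\varphi)\Vert_r&\le C\sqrt{\tau_n/N},\label{eq:upper}\\
\Vert S_n^N-S_n\Vert_2&\le C\sqrt{\tau_n}\left(\sqrt{\frac{n+1}{N}}+\frac{n+1}{N}\right).\label{eq:upperS}
\end{align}
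\end{theo}

The second result shows that these rates are attained by every non-degenerate model, and not only in a worst case.

\begin{theo}\label{theo:lower}
Assume (M) and (D), with $\varphi\in\mathrm{Osc}_1(\mathcal{X})$. There is a constant $C$ such that, whenever $C\le\tau_n\le N/C$,
\begin{equation}\label{eq:lower}
\Pb\left(|\zeta_n^N(\varphi)-\zeta_n(\varphi)|\ge C^{-1}\sqrt{\tau_n/N}\right)\ge C^{-1}.
\end{equation}
If in addition $n\le N/C$, then $\Vert S_n^N-S_n\Vert_2\ge C^{-1}\sqrt{n\tau_n/N}$.
\end{theo}

To state the consequence for uniform stability, we truncate the loss at one and include the ordinary Monte Carlo error:
\[
\mathcal{E}_N=\frac1N+\sup_{n\ge0}\E\left[|\zeta_n^N(\varphi)-\zeta_n(\varphi)|^2\wedge1\right].
\]

\begin{cor}\label{cor:uniform}
Assume (M) and (D), with $\varphi\in\mathrm{Osc}_1(\mathcal{X})$. There is a constant $C$ such that for all $N\ge2$,
\[
C^{-1}\min\left\{1,\frac1{Ne_N}\right\}\le\mathcal{E}_N\le C\min\left\{1,\frac1{Ne_N}\right\}.
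\]
Hence, along any sequence of models and particle numbers with $\Lambda$ and $\delta$ bounded, $\mathcal{E}_N\to0$ if and only if $Ne_N\to\infty$.
\end{cor}

The mechanism is as follows. While its parentage is clear, the statistic $\oT^i$ moves like a random walk along the ancestral line. About once in $1/e_N$ steps it is averaged with the statistic of an unrelated particle. The statistics therefore spread over a range $\sqrt{\tau_n}$, and $\zeta_n^N(\varphi)$ is a sample covariance of $N$ of them. The difficulty in making this precise is that the particles are not independent: a parent may be confused with its close relatives far more often than $e_N$ indicates. The proof shows that such confusions neither prevent stability nor produce it.

When $\rho^{-1}\le f\le\rho$ we have $e_N\ge1/(1+\rho^2)$, so (\ref{eq:upper}) gives the $\mathbb{L}_r$ theorem of \citet{DDS15} for all $N$ above a constant. For any fixed model, $e_N\to1$ by the law of large numbers. So (\ref{eq:upper}) also bounds the limit of $N$ times the mean square error by a constant, however concentrated $f$ may be. This is why a central limit theorem cannot detect the threshold.

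\section{Application to small noise and high dimensional models}\label{sec:application}

\subsection{Small noise}

Let $x=(u,v)$ consist of a velocity and a position, each in the torus $(\mathbb{R}/\mathbb{Z})^d$. The new velocity has density $h_\theta(u'|x)\in[\rho_0^{-1},\rho_0]$. Independently, the new position is uniform on the cube of side $\sigma\le1$ centered at $v+u$. The two-step density lies in $[\rho_0^{-2},\rho_0^2]$, and hence so does the density of $\nu$. For bounded likelihoods and scores, (M) therefore holds for any $m\ge2$, uniformly in $\sigma$.

Suppose that (D) also holds uniformly in $\sigma$. This is so, with $m=3$ and any non-constant $\varphi$, if the velocities are independent and $t_k=t(u_k)$ with $t$ non-constant. Indeed, the endpoints and the position noises reveal only the sum $u_1+u_2$ of the two interior velocities, and Fourier expansion shows that $t(u_1)+t(u_2)$ is not a function of this sum.

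In (\ref{eq:eN}), each wrong candidate has $f(\xi'|\xi_j)>0$ with probability of order $\sigma^d$, and all positive values of $f$ are comparable. Thus $e_N$ is of order $1\wedge N\sigma^d$, and up to factors independent of $N$ and $\sigma$,
\[
\mathcal{E}_N\asymp\min\left\{1,\ \frac1N+\frac1{N^2\sigma^d}\right\}.
\]
The threshold is $N\asymp\sigma^{-d/2}$, as in the birthday problem. For $\sigma^{-d/2}\ll N\ll\sigma^{-d}$ the ambiguity tends to zero, and yet the estimate is consistent uniformly in time.

\subsection{High dimension}

Let $F_1$ be an irreducible aperiodic stochastic matrix on a finite set, with invariant law $\nu_1$, and let $F=F_1^{\otimes d}$. The likelihood may depend on all the coordinates, with $\delta$ fixed. The particle filter then has no curse of dimensionality, because (M) holds with $\rho=2$ and $m=\mathcal{O}(\log d)$. Define the function and the random coding exponent of \citet{Gal65},
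\[
E_0(s)=-\log\sum_{x'}\Big(\sum_x\nu_1(x)F_1(x,x')^{\frac1{1+s}}\Big)^{1+s},\qquad E(R)=\max_{0\le s\le1}\{E_0(s)-sR\}.
\]
Let $\mathcal{I}$ be the mutual information between two consecutive states of one stationary coordinate.

\begin{cor}\label{cor:dim}
In this model assume (M) and (D), with $\varphi\in\mathrm{Osc}_1(\mathcal{X})$, $\delta$ fixed and $\log\Lambda=o(d)$. Let $N=\lceil e^{Rd}\rceil$ with $R>0$. Then
\[
\lim_{d\to\infty}-\frac1d\log\mathcal{E}_N=\max\{R-E(R),0\}.
\]
The limit is positive if and only if $R$ exceeds
\[
R_\ast=\max_{0\le s\le1}\frac{E_0(s)}{1+s}\le\frac{\mathcal{I}}2 ,
\]
and it equals the Monte Carlo exponent $R$ if and only if $R\ge\mathcal{I}$.
\end{cor}

There are thus three regimes. Below $R_\ast$, exponentially many particles leave an error of at least a fixed negative power of $\Lambda$. This is a negative power of $d$ when $c$ and $1/\kappa$ are polynomial in $d$. It is bounded away from zero when $c$ and $\kappa$ are fixed and some power of $F_1$ has identical rows. Between $R_\ast$ and $\mathcal{I}$ the ambiguity is exponentially small, but so is the error. Above $\mathcal{I}$ the Monte Carlo rate is recovered, up to subexponential factors.

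For example, let each of $d$ bits flip with probability $\theta=0.1$, let $\pi$ and $g$ be free of $\theta$, and let $\varphi$ be the first bit. Then $c=\mathcal{O}(d)$, $\kappa$ is fixed, and the maximum defining $R_\ast$ is attained at $s=1$. Stability begins at $e^{R_\ast d}=(5/4)^{d/2}\approx1.118^d$ particles, while $e^{\mathcal{I}d}\approx1.445^d$.

This cost belongs to the algorithm and not to the problem. Under (M), the fixed-lag method of \citet{KS01} and \citet{OCDM08} has uniform mean square error at most $C\log(N)/N$; see Remark \ref{rem:lag}. For $R<\mathcal{I}$ it is exponentially more accurate than the backward methods.

\section{Conclusion}

We have determined the order of the error of backward particle estimates of the filter derivative, and with it the number of particles needed for uniform stability. Apart from the mixing constants, the transition density enters only through the decoding error $e_N$. The analysis concerns the bootstrap filter with multinomial resampling, and the powers of $\Lambda$ have not been optimized. Below the threshold we have shown that the error reaches order one at a time of order $N$, but we have not described it at later times. It would be of interest to do so, to treat other proposals and resampling schemes, and to find out whether $e_N$ also controls the mixing of particle Gibbs samplers with backward sampling.

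\section{Appendix}

Fix $n$ and $\varphi\in\mathrm{Osc}_1(\mathcal{X})$, write $\tau=\tau_n$, and assume (M) throughout. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ in the sense of Section \ref{sec:stability}. Note that $m$, $\delta^m$ and $e^{\delta^2m}$ are all $\lesssim1$.

We begin with the exact model, using the semigroup technique of \citet{DM04}. Let $H_k=Q_{k,n}(1)$. Under $\Q_n$ the hidden process is Markov with kernels
\[
P_k(x,dx')=F(x,dx')H_k(x')/F(H_k)(x).
\]
Put $P_{k,l}=P_{k+1}\cdots P_l$, $b=\rho^2\delta^{2m}$ and $\lambda=(1-1/b)^{1/m}$. Since $\delta^{-j}F^j\le Q_{k,k+j}\le\delta^jF^j$, condition (M) gives
\begin{equation}\label{eq:mix}
H_k(x)\le bH_k(x'),\qquad P_{k,k+m}(x,dx')\ge\frac{\nu(dx')H_{k+m}(x')}{b\,\nu(H_{k+m})},\qquad\beta(P_{k,l})\le2\lambda^{l-k},
\end{equation}
and $(1-\lambda)^{-1}\le mb\lesssim1$. Define $\varphi_k=P_{k,n}(\varphi)-\eta_n(\varphi)$ and
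\[
u_k(x)=\Q_n\Big(\sum_{j=k+1}^nt_j\,\Big|\,X_k=x\Big),\qquad\chi_k(x)=\cov_{\Q_n}\Big(\sum_{j=k+1}^nt_j,\varphi(X_n)\,\Big|\,X_k=x\Big).
\]
Then
\begin{equation}\label{eq:exact}
\Vert\varphi_k\Vert\le2\lambda^{n-k},\qquad\osc(u_k)\lesssim1,\qquad\osc(\chi_k)\lesssim(n-k)\lambda^{n-k},\qquad|\zeta_n(\varphi)|\lesssim1.
\end{equation}
The first two bounds are immediate from (\ref{eq:mix}), and the last follows from $\zeta_n(\varphi)=\sum_j\Q_n(t_j\varphi_j(X_j))$. For the third, the $j$-th term of $\chi_k$ is $\Q_n(t_j\varphi_j(X_j)|X_k)-\Q_n(t_j|X_k)\varphi_k$. Its first part has oscillation $\lesssim\lambda^{j-1-k}\lambda^{n-j}$ and its second part has norm $\lesssim\lambda^{n-k}$. We also use the increments
\[
\Delta_k(x,x')=t_k(x,x')+u_k(x')-u_{k-1}(x),
\]
which have mean zero under $P_k(x,\cdot)$ and satisfy $\Vert\Delta_k\Vert\le2c+\osc(u_k)\lesssim1$.

The first lemma gathers standard facts on weighted samples. Put $\varepsilon=2b^3/N$.

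\begin{lem}\label{lem:sample}
Let $\xi^1,\dots,\xi^N$ be i.i.d., let $H>0$ satisfy $\sup H\le b\inf H$, and let $h$ be bounded. Put $\mu^N(h)=\sum_iH(\xi^i)h(\xi^i)/\sum_iH(\xi^i)$ and $\mu(h)=\E[(Hh)(\xi^1)]/\E[H(\xi^1)]$.
\begin{enumerate}
\item[(i)] $|\E\mu^N(h)-\mu(h)|\le\varepsilon\mu(|h|)$. Also $|\E\mu^N(h)-\mu(h)|\lesssim N^{-1}\Vert h(\xi^1)-h(\xi^2)\Vert_2$.
\item[(ii)] For $r\ge2$, $\Vert\mu^N(h)-\mu(h)\Vert_r\lesssim N^{-1/2}\Vert h(\xi^1)-h(\xi^2)\Vert_r$. For $r=2$ the reverse inequality also holds.
\end{enumerate}
\end{lem}

\begin{proof}
Normalize $H$ to have mean one, so that $b^{-1}\le H\le b$, and let $\overline H$ be its sample mean. By Jensen's inequality,
\begin{equation}\label{eq:centre}
\tfrac12\Vert h(\xi^1)-h(\xi^2)\Vert_r\le\Vert h(\xi^1)-\mu(h)\Vert_r\le b\Vert h(\xi^1)-h(\xi^2)\Vert_r.
\end{equation}
The identity $1/\overline H=1-(\overline H-1)+(\overline H-1)^2/\overline H$ gives $|\E[1/\overline H\,|\,\xi^1]-1|\le b/N+b^3/N$. Since $\E\mu^N(h)=\E[(Hh)(\xi^1)/\overline H]$, the first claim follows. The second follows by applying the first to $h-\mu(h)$. For (ii), $\overline H(\mu^N(h)-\mu(h))$ is the mean of the centered i.i.d.\ variables $H(\xi^i)(h(\xi^i)-\mu(h))$. Apply the Marcinkiewicz--Zygmund inequality, or compute the variance if $r=2$.
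\end{proof}

Let $\cF_k$ be generated by all the variables of Algorithm 1 up to time $k$, with $\cF_{-1}$ trivial. Given $\cF_{k-1}$, the triples $(A_k^i,X_k^i,\oT_k^i)$ are i.i.d. Let $\mu_k^N$ and $\tmu_k$ be the measures $\mu^N$ and $\mu$ of Lemma \ref{lem:sample} for these triples, with weight $H_k(X_k^i)$. As $H_n=1$, the measure $\mu_n^N$ is unweighted. Under $\tmu_0$ the position has the time zero marginal of $\Q_n$. For $k\ge1$, the relation $H_{k-1}=g_{k-1}F(H_k)$ shows that a triple $(A,X,\oT)$ with law $\tmu_k$ satisfies
\begin{equation}\label{eq:tilt}
A\sim\mu_{k-1}^N,\qquad X|A\sim P_k(X_{k-1}^A,\cdot).
\end{equation}
The weighting does not change the law of $(A,\oT)$ given $X$. Define
\[
V_k^i=\oT_k^i+u_k(X_k^i),\qquad U_k^i=\oT_{k-1}^{A_k^i}+t_k(X_{k-1}^{A_k^i},X_k^i).
\]
Given $\cF_{k-1}$ and $X_k^i$, the statistic $\oT_k^i$ is the average of $K$ independent copies of $U_k^i$, or the mean of $U_k^i$ if $K=\infty$. Moreover, omitting the index $i$,
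\begin{equation}\label{eq:mart}
U_k+u_k(X)=V_{k-1}^A+\Delta_k(X_{k-1}^A,X).
\end{equation}

Let $a_n$ be a uniform index independent of $\cF_n$, and let $a_{k-1}=A_k^{a_k}$ be its ancestral line. Comparisons like the next one are familiar from the theory of particle Gibbs samplers \citep{DKP16}.

\begin{lem}\label{lem:line}
Suppose $(n-k)\varepsilon\le1/2$, and let $h(i,x_{k+1:n})\ge0$ be bounded and $\cF_k$-measurable. Then $\E[h(a_k,X_{k+1}^{a_{k+1}},\dots,X_n^{a_n})|\cF_k]$ lies between one half and twice
\[
\sum_i\mu_k^N(i)\,\Q_n(h(i,X_{k+1:n})|X_k=X_k^i).
\]
\end{lem}

\begin{proof}
For a particle at time $l\ge k$, evaluate $h$ along its ancestral line up to time $l$ and integrate the later coordinates with $P_{l+1},\dots,P_n$. Call the result $h_l$. By (\ref{eq:tilt}), $\tmu_l(h_l)=\mu_{l-1}^N(h_{l-1})$ for $l>k$. By Lemma \ref{lem:sample}(i), $\E[\mu_l^N(h_l)|\cF_{l-1}]$ lies between $1-\varepsilon$ and $1+\varepsilon$ times this quantity. Iterate from $l=n$ down to $l=k+1$.
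\end{proof}

Next we compare $e_N$ with a version of the random coding union bound of \citet{PPV10}. Let
\[
\mathsf{p}(z,x)=\nu\{z':f(x|z')\ge f(x|z)\},\qquad\overline e_N=\int\nu(dz)F(z,dx)\,(1\wedge N\mathsf{p}(z,x)).
\]
We shall use twice the following inequality. It holds for all weights $w_j\ge0$, any equivalence relation $\sim$ and any index $j^\ast$, because every unrelated pair has a member unrelated to $j^\ast$:
\begin{equation}\label{eq:pairs}
\frac{\sum_{j\not\sim l}w_jw_l}{\sum_lw_l}\le2\sum_{j\not\sim j^\ast}w_j.
\end{equation}

\begin{lem}\label{lem:rcu}
$\overline e_N/8\le e_N\le2\overline e_N$.
\end{lem}

\begin{proof}
Consider the event that $f(\xi'|\xi_l)\ge f(\xi'|\xi_1)$ for some $l\ne1$. Given $(\xi_1,\xi')$ its probability is $1-(1-\mathsf{p})^{N-1}$, which lies between $(1\wedge N\mathsf{p})/4$ and $1\wedge N\mathsf{p}$. On this event the variable inside the first expectation in (\ref{eq:eN}) is at least $1/2$. This proves the lower bound. For the upper bound, put $w_j=f(x|\xi_j)$ and write $e_N=N^{-1}\E\int dx\sum_{j\ne l}w_jw_l/\sum_lw_l$. Applying (\ref{eq:pairs}) with $j^\ast$ a maximizer of $w_j$ bounds $e_N$ by twice the probability of the event.
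\end{proof}

The next two lemmas control the spread of the statistics. Let $r\ge2$ be an even integer. Let $U_k'$ be a copy of $U_k^1$ that is independent of it given $\cF_{k-1}$ and $X_k^1$, and set
\[
s_k=\Vert\oT_k^1-\oT_k^2\Vert_r,\qquad D_k=\E|U_k^1-U_k'|^r.
\]
Averaging over parents reduces the $r$-th moment of the statistics by an amount of order $D_k$. The key point is that over $m+1$ steps this is at least a fraction $e_N$ of the moment.

\begin{lem}\label{lem:diss}
For every $p\ge0$, $\ e_Ns_p^r\lesssim1+\sum_{k=p+1}^{p+m+1}D_k$.
\end{lem}

\begin{proof}
Put $q=p+m$. For $k\ge p$, let $w_k^i$ be the value of $\oT_p$ at the time $p$ ancestor of particle $i$ of time $k$, and let $\varrho_k=\Vert\oT_k^1-w_k^1\Vert_r$. By convexity, $\Vert\oT_k^1-U_k^1\Vert_r\le D_k^{1/r}$. Since $\omega_{k-1}^j\le\delta^2/N$, exchangeability gives
\[
\varrho_k\le D_k^{1/r}+c+\delta\varrho_{k-1},\qquad\varrho_p=0.
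\]
If $A,A'$ are independent draws from $B_{q+1}(1,\cdot)$, then in the same way $\Vert w_q^A-w_q^{A'}\Vert_r\le D_{q+1}^{1/r}+2c+2\delta\varrho_q$. It therefore suffices to prove that $\E|w_q^A-w_q^{A'}|^r\gtrsim e_Ns_p^r$. Conditioning on $A'$ and integrating out $X_{q+1}^1$,
\begin{equation}\label{eq:mono}
\E|w_q^A-w_q^{A'}|^r\ge\E\int dx\,\min_{z\in\mathbb{R}}\sum_j\omega_q^jf(x|X_q^j)|w_q^j-z|^r.
\end{equation}
The minimum can only decrease if weights are lowered or particles are deleted. We use this to pass to an i.i.d.\ subpopulation.

Since $\omega_k^j\ge\delta^{-2}/N$, the selection steps at times $p+1,\dots,q$ can be realized as follows. Each particle receives a uniform label in $\{1,\dots,N\}$ and a coin with success probability $\delta^{-2}$, all independent. On success its parent is its label. Otherwise the parent is drawn from the residual distribution. The labels alone define a genealogy. For each index $i$ of time $p$ that has descendants at time $q$ in this genealogy, take the line leading to the smallest one, and retain $i$ if all $m$ coins on that line succeed.

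The retained lines are disjoint, and they are true lines of descent. Given $\cF_p$, the labels and the coins, their positions are independent chains with kernel $F$. So their endpoints $\xi_i$ are independent with laws $F^m(X_p^i,\cdot)\ge\nu/\rho$. By the splitting method \citep{Num78} we may keep each retained index independently with probability $1/\rho$ in such a way that, given $\cF_p$ and the resulting set $\cJ$, the variables $(\xi_i)_{i\in\cJ}$ are i.i.d.\ with law $\nu$.

Two given distinct indices both occur as labels in the next generation with probability at least $(1-(1-1/N)^{\lfloor N/2\rfloor})^2\ge1/16$, as one sees by dividing that generation into halves. Hence for $i\ne i'$,
\begin{equation}\label{eq:J}
\Pb(i,i'\in\cJ|\cF_p)\ge(4\delta^2)^{-2m}\rho^{-2}\gtrsim1.
\end{equation}
Write $f_i=f(x|\xi_i)$. Using $|v-v'|^r\le2^{r-1}(|v-z|^r+|v'-z|^r)$, the minimum in (\ref{eq:mono}) is at least
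\[
\frac1{\delta^2N}\min_z\sum_{i\in\cJ}f_i|\oT_p^i-z|^r\ge\frac{2^{-r}}{\delta^2N}\sum_{i,i'\in\cJ}\frac{f_if_{i'}}{\sum_{l\in\cJ}f_l}\,|\oT_p^i-\oT_p^{i'}|^r.
\]
For distinct $i,i'\in\cJ$, the expectation of $\int dx\,f_if_{i'}/\sum_{l\in\cJ}f_l$ given $\cF_p$ and $\cJ$ is at least $e_N/(N-1)$, by (\ref{eq:eN}) and $|\cJ|\le N$. Summing over the $N(N-1)$ pairs and using (\ref{eq:J}) completes the proof.
\end{proof}

\begin{lem}\label{lem:spread}
There is a constant $C$ such that, if $\tau\le N/C$, then $s_k\lesssim\sqrt\tau$ for all $k\le n$.
\end{lem}

\begin{proof}
Let $v_k=\E\min_z\mu_k^N(|V_k-z|^r)$. The weights of $\mu_k^N$ lie in $[1/(bN),b/N]$ and $\osc(u_k)\lesssim1$. Hence $s_k^r\lesssim1+v_k$, $v_k\lesssim1+s_k^r$ and $v_0\lesssim1$.

Let $z$ be the $\cF_{k-1}$-measurable minimizer at time $k-1$. Lemma \ref{lem:sample}(i) gives $v_k\le(1+\varepsilon)\E\,\tmu_k(|V_k-z|^r)$. An average of $K\ge2$ i.i.d.\ variables is smaller in the convex order than an average of two. Together with Clarkson's inequality $|\frac{x+y}2|^r+|\frac{x-y}2|^r\le\frac12(|x|^r+|y|^r)$, applied given $\cF_{k-1}$ and $X$, this yields
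\[
\E\,\tmu_k(|V_k-z|^r)\le\E\,\tmu_k(|U_k+u_k(X)-z|^r)-2^{-r}b^{-1}D_k.
\]
Now insert (\ref{eq:mart}). By (\ref{eq:tilt}), the increment $\Delta_k$ is centered given $A$. Since it is also bounded, the binomial expansion shows that for any $x\in\mathbb{R}$ and $\alpha\in(0,1]$ the conditional mean of $|x+\Delta_k|^r$ is at most
\[
|x|^r+C(1+|x|^{r-2})\le(1+\alpha)|x|^r+C'\alpha^{1-r/2}.
\]
So, whenever $\varepsilon\le\alpha\le1$, and with $C_1$ independent of $\alpha$,
\begin{equation}\label{eq:rec}
v_k\le(1+\alpha)^2v_{k-1}+C_1\alpha^{1-r/2}-C_1^{-1}D_k.
\end{equation}

If $\tau=n+1$, take $\alpha=1/\tau$ and discard $D_k$. This gives $v_k\lesssim\tau^{r/2}$.

If $\tau=1/e_N$, iterate (\ref{eq:rec}) over $m+1$ steps and apply Lemma \ref{lem:diss}. For $\varepsilon\le\alpha\le1/(2m+2)$ and $p+m+1\le n$ we obtain
\[
v_{p+m+1}\le\big(1+4(m+1)\alpha-e_N/C_2\big)v_p+C_2\alpha^{1-r/2},
\]
with $C_2$ independent of $\alpha$. Choose $\alpha=e_N/(8(m+1)C_2)$. The coefficient of $v_p$ becomes $1-e_N/(2C_2)$, so $v_p\lesssim e_N^{-r/2}$ when $p$ is a multiple of $m+1$. The intermediate times follow from (\ref{eq:rec}). In both cases the requirement $\varepsilon\le\alpha$ is implied by $\tau\le N/C$ for a suitable $C$.
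\end{proof}

\subsection{Proof of Theorem \ref{theo:upper}}

We may take $r$ to be an even integer. Define
\[
Z_k=\cov_{\mu_k^N}(V_k,\varphi_k)+\mu_k^N(\chi_k),\qquad M_k=\mu_k^N(V_k),
\]
with $Z_{-1}=\zeta_n(\varphi)$ and $M_{-1}=S_n$. Then $Z_n=\zeta_n^N(\varphi)$ and $M_n=S_n^N$. We claim that
\begin{equation}\label{eq:tele}
Z_{k-1}=\cov_{\tmu_k}(V_k,\varphi_k)+\tmu_k(\chi_k),\qquad M_{k-1}=\tmu_k(V_k).
\end{equation}
For $k=0$ this follows by conditioning on $X_0$ under $\Q_n$. For $k\ge1$ we may replace $V_k$ by $U_k+u_k(X)$, since the two have the same mean given $X$. The claim then follows from (\ref{eq:tilt}), (\ref{eq:mart}), the relation $P_k\varphi_k=\varphi_{k-1}$, and the conditional covariance formula
\[
\chi_{k-1}(x)=P_k\chi_k(x)+\int P_k(x,dx')\Delta_k(x,x')\varphi_k(x').
\]

Let $V_k^\circ$ and $\varphi_k^\circ$ denote $V_k$ and $\varphi_k$ centered under $\tmu_k$. By (\ref{eq:tele}),
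\[
Z_k-Z_{k-1}=(\mu_k^N-\tmu_k)(V_k^\circ\varphi_k^\circ+\chi_k)-\mu_k^N(V_k^\circ)\,\mu_k^N(\varphi_k^\circ).
\]
Apply Lemma \ref{lem:sample}(ii) given $\cF_{k-1}$, together with (\ref{eq:exact}) and (\ref{eq:centre}). This gives
\begin{equation}\label{eq:local}
\Vert Z_k-Z_{k-1}\Vert_r\lesssim N^{-1/2}(n-k+1)\lambda^{n-k}(1+s_k).
\end{equation}
Summing and using Lemma \ref{lem:spread},
\begin{equation}\label{eq:Z}
\Vert Z_k-\zeta_n(\varphi)\Vert_r\lesssim\sqrt{\tau/N},\qquad k\le n.
\end{equation}
The case $k=n$ is (\ref{eq:upper}). The same telescoping argument applied to $\mu_k^N(\varphi_k)$ gives the usual filter estimate, which is needed below:
\begin{equation}\label{eq:filter}
\Vert\tmu_n(\varphi)-\eta_n(\varphi)\Vert_r\lesssim N^{-1/2}.
\end{equation}

For the score, Lemma \ref{lem:sample}, Lemma \ref{lem:spread} and (\ref{eq:tele}) give
\begin{equation}\label{eq:Mincr}
\Vert M_k-M_{k-1}\Vert_2\lesssim\sqrt{\tau/N},\qquad\Vert\E[M_k-M_{k-1}|\cF_{k-1}]\Vert_2\lesssim\sqrt\tau/N.
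\end{equation}
Splitting $M$ into a martingale and a predictable part, we get for $-1\le k\le l\le n$,
\begin{equation}\label{eq:M}
\Vert M_l-M_k\Vert_2\lesssim\sqrt\tau\left(\sqrt{(l-k)/N}+(l-k)/N\right).
\end{equation}
This contains (\ref{eq:upperS}).\qed

\begin{rem}\label{rem:lag}
The fixed-lag estimate with lag $L$ is obtained by setting $\oT_k^i=U_k^i$ and replacing $t_k$ by zero for $k\le n-L$. By (\ref{eq:exact}) this changes the target by $\lesssim\lambda^L$. Inequality (\ref{eq:local}) remains valid, as does (\ref{eq:rec}) without its last term. The statistics vanish up to time $n-L$, so the choice $\alpha=1/L$ gives $s_k\lesssim\sqrt L$ when $L\varepsilon\le1$. With $L=\lceil mb\log N\rceil$ and $N$ above a constant, the $\mathbb{L}_r$ error is therefore $\lesssim\sqrt{\log(N)/N}$ at all times.
\end{rem}

\subsection{Proof of Theorem \ref{theo:lower}}

Assume (D) and $C\le\tau\le N/C$, where the constant $C$ is chosen last. Until the final step we take $K=\infty$, so that the statistics are functions of the positions. Let $\gamma\le1/2$ be the reciprocal of a constant, to be fixed in the proof of Lemma \ref{lem:key}. We study the last $L=\lfloor\gamma\tau\rfloor$ steps, which begin at time $p=n-L\ge0$. By the choice of $C$ we may assume $L\ge6m$, $L\varepsilon\le1/2$ and $N\ge2\delta^2$. The constants that appear before $\gamma$ is fixed do not depend on it.

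Let $\cH=\cF_n\vee\sigma(a_n)$. Given $\cH$, let $I_n,\dots,I_p$ be the backward chain with $I_n=a_n$ and transition matrices $B_k$. For a path of indices $i=i_{p:n}$ put
\[
T(i)=\oT_p^{i_p}+\sum_{k=p+1}^nt_k(X_{k-1}^{i_{k-1}},X_k^{i_k}),\qquad\text{so that}\qquad W:=\oT_n^{a_n}=\E[T(I)|\cH].
\]
By (\ref{eq:joint}), $I$ and the true line $a$ have the same law given the positions. Also $T(a)=V_p^{a_p}+\sum_{k>p}\Delta_k$, with the increments evaluated along $a$, and under $\Q_n$ the $\Delta_k$ are bounded martingale differences. Lemma \ref{lem:line}, Lemma \ref{lem:spread} with $r=4$, and Burkholder's inequality therefore give
\begin{equation}\label{eq:four}
\Vert W-M_p\Vert_4\le\Vert T(I)-M_p\Vert_4=\Vert T(a)-M_p\Vert_4\lesssim\sqrt\tau.
\end{equation}

Call two particles at time $k\ge m$ \emph{relatives}, written $i\sim_kj$, if they have the same ancestor at time $k-m$. For $k<m$ all particles are relatives. Call $I$ \emph{loyal} if $I_k\sim_ka_k$ for all $p\le k\le n$. A loyal path may leave the true line many times, but it stays within its family.

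\begin{lem}\label{lem:exit}
$\Pb(I\text{ is not loyal})\lesssim Le_N\le\gamma$.
\end{lem}

\begin{proof}
The parents of relatives are relatives, and $\sim_k$ is an equivalence relation. So if $I$ is not loyal, then $I_{k-1}\not\sim_{k-1}A_k^{I_k}$ for some $p<k\le n$ with $k>m$. For a given $k$ this event has probability $\E h_{I_k}$, where
\[
h_i=\sum_{l\not\sim_{k-1}A_k^i}B_k(i,l).
\]
Given the positions, $h$ is a function of the parents up to time $k$. Both $I_k$ and $a_k$ are then independent of these parents, and they have the same law. Hence $\E h_{I_k}=\E h_{a_k}\le2b\,\E h_1$, by Lemma \ref{lem:line}.

Write $\sim$ for $\sim_{k-1}$ and $f_j=f(x|X_{k-1}^j)$. Apply (\ref{eq:pairs}) with $w_j=\omega_{k-1}^jf_j$ and $j^\ast$ a maximizer of $f_j$. By exchangeability,
\[
\E h_1=\E\int dx\,\frac{\sum_{j\not\sim l}w_jw_l}{\sum_lw_l}\le2\delta^2\,\E\int dx\,f_1\one\{f_l\ge f_1\text{ for some }l\not\sim1\}.
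\]
With $\mathsf{p}=\mathsf{p}(X_{k-1}^1,x)$, the indicator is at most
\[
\one\{N\mathsf{p}>1\}+\one\{N\mathsf{p}\le1\}\sum_{l\neq1}\one\{l\not\sim1,\ f_l\ge f_1\}.
\]
On the event $l\not\sim1$, the two ancestral lines are disjoint during the preceding $m$ steps. Distinct particles are sampled independently, and each selection probability is at most $\delta^2/N$. Summing over the possible lines and using (M),
\[
\Pb(X_{k-1}^1\in dz,\ X_{k-1}^l\in dz',\ l\not\sim1)\le\delta^{4m}\rho^2\,\nu(dz)\nu(dz').
\]
Similarly $\Pb(X_{k-1}^1\in dz)\le\delta^{2m}\rho\,\nu(dz)$. It follows that $\E h_1\lesssim\overline e_N\le8e_N$. Summing over $k$ proves the lemma.
\end{proof}

Define
\[
\widehat W=\E[T(I)\,|\,\cH,\ I\text{ loyal}],\qquad\psi=(\varphi(X_n^{a_n})-\eta_n(\varphi))^2\le1.
\]
The conditioning is legitimate because the true line is loyal and has positive probability. The next lemma shows that averaging over relatives does not remove the noise accumulated along this line.

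\begin{lem}\label{lem:clean}
There is a constant $C_\star$ such that $\E[\psi\,((\widehat W-M_p)^2\wedge C_\star L)]\ge L/C_\star$.
\end{lem}

\begin{proof}
Consider the blocks of times $[j,j+m]$, where $j\in\{p+m,p+2m,\dots\}$ and $j+2m\le n$. There are at least $L/(2m)$ of them. Call block $j$ \emph{clean} if particle $a_k$ of time $k$ has exactly one child for every $j-m\le k<j+m$. In a clean block $a_k$ has no relative but itself, so all loyal paths coincide with $a$ there. The \emph{interior} of the block consists of the positions $z_k=X_k^{a_k}$ with $j<k<j+m$. Let $\cG$ be generated by $a_n$, all the parents, and all the positions other than the interiors of the clean blocks. Both $M_p$ and $\psi$ are $\cG$-measurable.

\emph{Step 1: dependence of $\widehat W$ on the interiors.} A path $i$ has probability $\prod_kB_k(i_k,i_{k-1})$. The interior of a clean block $j$ enters only the factors with $j<k\le j+m$. These factors are the same for all loyal paths, so they cancel when we condition on loyalty. Hence
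\[
\widehat W-M_p=\sum_{j\text{ clean}}\Xi_j+(\text{a $\cG$-measurable term}),\qquad\Xi_j=\sum_{k=j+1}^{j+m}t_k(z_{k-1},z_k),
\]
where $z_j=X_j^{a_j}$ and $z_{j+m}=X_{j+m}^{a_{j+m}}$ are the endpoints.

\emph{Step 2: law of the interiors.} By (\ref{eq:joint}), the interiors are independent given $\cG$. That of block $j$ has density proportional to
\[
\prod_{k=j+1}^{j+m}f(z_k|z_{k-1})\prod_{k=j+1}^{j+m-1}\frac{g_k(z_k)}{(g_k(z_k)+G_k)^N},
\]
where $G_k=\sum_{l\ne a_k}g_k(X_k^l)\ge(N-1)/\delta$ is $\cG$-measurable. As $z_k$ varies, each factor of the second product changes by a ratio of at most $\delta^2(1+\delta^2/(N-1))^N\le\delta^2e^{2\delta^2}$. The law of the interior is thus at least $(\delta^2e^{2\delta^2})^{-m}$ times the law of the bridge of $F$. Consequently $\var(\Xi_j|\cG)\gtrsim\sigma_j^2(z_j,z_{j+m})$ on the event that block $j$ is clean.

\emph{Step 3: clean blocks are frequent.} Given $\cF_k$, particle $i$ has exactly one child with probability $N\omega_k^i(1-\omega_k^i)^{N-1}\ge\delta^{-2}e^{-2\delta^2}$, and this child then has law $F(X_k^i,\cdot)$. For a particle $i$ at time $j+m$, let $h_i$ be the value that $\one\{j\text{ clean}\}\sigma_j^2(z_j,z_{j+m})$ takes if $a_{j+m}=i$. It is $\cF_{j+m}$-measurable. Conditioning successively over the $2m$ steps before time $j+m$, and then using (M) and (D),
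\[
\E\frac1N\sum_ih_i\ge(\delta^{-2}e^{-2\delta^2})^{2m}\inf_{x}\int F^m(x,dz)F^m(z,dz')\sigma_j^2(z,z')\gtrsim1.
\]
Since $n-(j+m)\ge m$, (\ref{eq:mix}) gives $P_{j+m,n}(\varphi_n^2)\ge\nu(\varphi_n^2)/b\ge\kappa/b$. Lemma \ref{lem:line} at time $j+m$ now yields $\E[\psi\,h_{a_{j+m}}]\gtrsim1$. Put $\Xi=\sum_{j\text{ clean}}\Xi_j$. Summing over the blocks and using Step 2,
\begin{equation}\label{eq:varXi}
\E[\psi\var(\Xi|\cG)]\gtrsim L.
\end{equation}

\emph{Step 4: truncation.} Let $\Xi'$ be a copy of $\Xi$, independent of it given $\cG$. Then $\Xi-\Xi'$ is conditionally a sum of at most $L$ independent centered terms bounded by $2mc$, so $\E[(\Xi-\Xi')^4|\cG]\lesssim L^2$. For $B>0$ we have
\begin{equation}\label{eq:trunc}
(x+y)^2\wedge B\le2(x^2\wedge B)+2(y^2\wedge B),\qquad x^2\wedge B\ge x^2-x^4/B.
\end{equation}
With Step 1, these inequalities give
\[
4\,\E[(\widehat W-M_p)^2\wedge B\,|\,\cG]\ge\E[(\Xi-\Xi')^2\wedge B\,|\,\cG]\ge2\var(\Xi|\cG)-C_3L^2/B.
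\]
Multiply by $\psi$, use (\ref{eq:varXi}), and take $B=C_\star L$ with $C_\star$ large.
\end{proof}

\begin{lem}\label{lem:key}
$\big\Vert(\oT_n^1-\E[\oT_n^1|\cF_{n-1}])\,(\varphi(X_n^1)-\tmu_n(\varphi))\big\Vert_2\gtrsim\sqrt\tau$.
\end{lem}

\begin{proof}
Let $\Pi=\Pb(I\text{ loyal}|\cH)$. Since $\E[T(I)-W|\cH]=0$,
\[
\Pi\,(\widehat W-W)=-\E[(T(I)-W)\one\{I\text{ not loyal}\}\,|\,\cH].
\]
By H\"older's inequality, (\ref{eq:four}) and Lemma \ref{lem:exit}, the right side has $\mathbb{L}_1$ norm $\lesssim\sqrt\tau\,\gamma^{3/4}\lesssim\sqrt L\,\gamma^{1/4}$. Also $\Pb(\Pi<1/2)\lesssim\gamma$ by Markov's inequality. Using $x^2\wedge B\le\sqrt B|x|$ on the event $\Pi\ge1/2$, we obtain
\[
\E[(\widehat W-W)^2\wedge C_\star L]\lesssim L\gamma^{1/4}.
\]
Now fix $\gamma$ so that the left side is at most $L/(4C_\star)$. Lemma \ref{lem:clean} and (\ref{eq:trunc}) then give
\[
\E[\psi\,(W-M_p)^2]\ge L/(4C_\star)\gtrsim\tau.
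\]

It remains to change the centerings. By exchangeability, $a_n$ may be replaced by $1$, and by (\ref{eq:tele}), $\E[\oT_n^1|\cF_{n-1}]=M_{n-1}$. The norm in the statement is therefore at least
\[
\E[\psi\,(W-M_p)^2]^{1/2}-\Vert W-M_p\Vert_4\,\Vert\tmu_n(\varphi)-\eta_n(\varphi)\Vert_4-\Vert M_{n-1}-M_p\Vert_2.
\]
By (\ref{eq:filter}), (\ref{eq:M}) and (\ref{eq:four}), the two subtracted terms are $\lesssim\sqrt\tau\sqrt{\tau/N}$. They are at most half of the first term when $\tau\le N/C$ and $C$ is large.
\end{proof}

We can now complete the proof. Given $\cF_{n-1}$, $\zeta_n^N(\varphi)$ is the sample covariance of $N$ i.i.d.\ pairs. Its conditional mean given the $i$-th pair is, up to an $\cF_{n-1}$-measurable term, $(N-1)N^{-2}$ times the centered product $V_n^\circ\varphi_n^\circ$ evaluated at that pair. These $N$ projections are orthogonal, and $\tmu_n(V_n^\circ\varphi_n^\circ)=Z_{n-1}$ by (\ref{eq:tele}). Hence
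\[
\E|\zeta_n^N(\varphi)-\zeta_n(\varphi)|^2\ge\E\var(\zeta_n^N(\varphi)|\cF_{n-1})\ge\frac1{4N}\Big(\E\,\tmu_n\big((V_n^\circ\varphi_n^\circ)^2\big)-\E Z_{n-1}^2\Big).
\]
The first term in the bracket is $\gtrsim\tau$ by Lemma \ref{lem:key}. The second is $\lesssim1$ by (\ref{eq:exact}) and (\ref{eq:Z}). As $\tau\ge C$, the mean square error is $\gtrsim\tau/N$.

For the score, apply Lemma \ref{lem:key} with each horizon $k\in[n/2,n]$ in place of $n$. This is allowed after doubling $C$, since $\tau/2\le\tau_k\le\tau$. It gives $\Vert\oT_k^1-\oT_k^2\Vert_2\gtrsim\sqrt\tau$. Because $\osc(u_k)\lesssim1$ and $\tau\geq C$, also $\Vert V_k^1-V_k^2\Vert_2\gtrsim\sqrt\tau$. The reverse inequality in Lemma \ref{lem:sample}(ii) then gives $\Vert M_k-M_{k-1}\Vert_2\gtrsim\sqrt{\tau/N}$ for these $k$. By (\ref{eq:Mincr}), the martingale part of $S_n^N-S_n=M_n-M_{-1}$ has norm $\gtrsim\sqrt{n\tau/N}$, while the predictable part has norm $\lesssim n\sqrt\tau/N$. The former dominates when $n\le N/C$.

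Finally, let $K$ be finite. By induction on time, the conditional mean of each $\oT_k^i$ given all the positions is the corresponding statistic for $K=\infty$. Both estimates are linear in the statistics, so the two mean square lower bounds carry over by Jensen's inequality. For every $K$, Theorem \ref{theo:upper} bounds the fourth moment of $\zeta_n^N(\varphi)-\zeta_n(\varphi)$ by a constant times $(\tau/N)^2$. The Paley--Zygmund inequality gives (\ref{eq:lower}).\qed

\subsection{Proof of Corollary \ref{cor:uniform}}

Let $C$ be the larger of the constants in the two theorems, with $r=2$. If $1/e_N\le N/C$, the upper bound follows from Theorem \ref{theo:upper} and $e_N\le1$. Otherwise it follows from $\mathcal{E}_N\le2$.

For the lower bound put $\ell=\min\{1/e_N,N/C\}$. If $\ell\ge C+1$, apply Theorem \ref{theo:lower} at time $n=\lfloor\ell\rfloor-1$ to get $\mathcal{E}_N\gtrsim\ell/N$. If $\ell<C+1$, then $\mathcal{E}_N\ge1/N\gtrsim\ell/N$.\qed

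\subsection{Proof of Corollary \ref{cor:dim}}

All constants are $e^{o(d)}$. By Corollary \ref{cor:uniform} and Lemma \ref{lem:rcu}, the limit formula reduces to $-d^{-1}\log\overline e_N\to E(R)$. This is the classical tightness of the random coding exponent \citep{Gal65,Gal73}, and we recall its short proof.

For $s\in[0,1]$, use $1\wedge N\mathsf{p}\le(N\mathsf{p})^s$ and $\mathsf{p}(z,x)\le\sum_{z'}\nu(z')(f(x|z')/f(x|z))^{1/(1+s)}$. This gives $\overline e_N\le N^se^{-dE_0(s)}$.

Conversely, let $\Gamma_0(x,x')=\nu_1(x)F_1(x,x')$. For a probability $\Gamma\ll\Gamma_0$ with second marginal $\Gamma_2$, put $D(\Gamma)=\mathrm{KL}(\Gamma\Vert\Gamma_0)$ and $J(\Gamma)=\mathrm{KL}(\Gamma\Vert\nu_1\otimes\Gamma_2)$. If $\Gamma$ is a possible empirical law of $d$ pairs, the coordinates of $(\xi_1,\xi')$ have empirical law $\Gamma$ with probability $e^{-dD(\Gamma)-o(d)}$. On that event $\mathsf{p}\ge e^{-dJ(\Gamma)-o(d)}$, because every candidate with the same joint empirical law has the same likelihood. Hence, by continuity of $D$ and $J$,
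\[
\limsup_{d\to\infty}-\frac1d\log\overline e_N\le\min_\Gamma\max_{0\le s\le1}\{D(\Gamma)+s(J(\Gamma)-R)\}.
\]
The expression is convex in $\Gamma$ and linear in $s$, so the minimum and maximum may be exchanged. Minimizing first over $\Gamma(x|x')$ and then over $\Gamma_2$ gives $\min_\Gamma(D+sJ)=E_0(s)$. The right side is therefore $E(R)$.

The inequality $R>E(R)$ holds exactly when $(1+s)R>E_0(s)$ for all $s\in[0,1]$, that is, when $R>R_\ast$. Taking $\Gamma=\Gamma_0$ gives $E_0(s)\le s\mathcal{I}$, whence $R_\ast\le\mathcal{I}/2$. Since $D$ vanishes only at $\Gamma_0$, the last display also shows that $E(R)=0$ if and only if $R\ge J(\Gamma_0)=\mathcal{I}$.\qed

\end{document}
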